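# A Short Proof of Phase Retrieval from Unitary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimmel and Liu proved that PhaseLift recovers every $d\times d$ unitary matrix from $O(d^2\log d)$ measurements drawn from a unitary 4-design. They also proved approximate recovery of every non-spiky unitary from a unitary 2-design. We give a short proof of both theorems, with no Weingarten calculus, fourth moments or matrix concentration inequalities. Positivity reduces the moment upper bound and the uniform deviation bound to statements about linear forms. The argument also shows that $O(d^2)$ measurements are enough in the first theorem, and that a 3-design can replace the 4-design.

## I. Introduction

### A. Phase Retrieval for Unitary Matrices

Suppose that an unknown unitary $U\in\mathbb C^{d\times d}$ is observed through the numbers $|\operatorname{tr}(C_i^\dagger U)|^2$, for known unitaries $C_1,\dots,C_m$. The task is to determine $U$ up to a global phase. Kimmel and Liu [1] posed this problem, with quantum process tomography in mind, and proved two recovery theorems for it. Our purpose is to prove both by a shorter and more elementary argument. Throughout, $d\ge2$.

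### B. PhaseLift Algorithm

Let $\operatorname{vec}(M)\in\mathbb C^{d^2}$ list the entries of $M$ row by row, and put
$$u=\operatorname{vec}(U),\qquad a_i=\sqrt d\,\operatorname{vec}(C_i),\qquad \mathcal A(\Gamma)=\bigl(a_i^\dagger\Gamma a_i\bigr)_{i=1}^m .$$
The data are $y=\mathcal A(uu^\dagger)+\varepsilon$, where the noise is arbitrary subject to $\|\varepsilon\|_2\le\eta$. The version of PhaseLift [2] studied in [1] is the following program over Hermitian $d^2\times d^2$ matrices:
$$
\begin{aligned}
\text{minimize }\operatorname{tr}\Gamma\quad\text{subject to}\quad&\|\mathcal A(\Gamma)-y\|_2\le\eta,\qquad \Gamma\succeq0,\\
&\operatorname{tr}_1\Gamma=\operatorname{tr}_2\Gamma=(\operatorname{tr}\Gamma)\,I/d .
\end{aligned}\tag{I.1}
$$
Here $\operatorname{tr}_1$ and $\operatorname{tr}_2$ are the partial traces on $\mathbb C^d\otimes\mathbb C^d$.

### C. Random Measurements and Unitary 4-Designs

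A distribution on unitaries is a *unitary $t$-design* if $C^{\otimes t}\otimes(C^\dagger)^{\otimes t}$ has the same mean under it as under Haar measure. A $t$-design is also an $s$-design for each $s\le t$.

**Theorem I.1.** *Let $C_1,\dots,C_m$ be independent samples from a unitary 3-design (for instance, a 4-design), with*
$$m\ge5\cdot10^9\,d^2 .$$
*With probability at least $1-\exp(-2m/96^4)$, the following holds for all unitaries $U$ and all admissible noise simultaneously. Every solution $\Gamma_{\rm opt}$ of (I.1) obeys*
$$\|\Gamma_{\rm opt}-uu^\dagger\|_F\le\frac{1280\,\eta}{\sqrt m}.$$

This contains [1, Theorem I.1], with the unspecified constant there taken to be $c_5=2$. That theorem assumes a 4-design and $m\ge(64(4!)^2c_0)^2d^2\ln d$ with $c_0>2c_5$, which forces $m>10^{10}d^2$. Its probability bound is the same as ours, and its error bound is at least $128(4!)^2\eta/\sqrt m=73728\,\eta/\sqrt m$. The order $d^2$ is optimal, since $U$ modulo phase has $d^2-1$ real parameters.

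The proof in [1] follows Kueng, Rauhut and Terstiege [3] in applying the small-ball method [4]. It needs two substantial estimates. One is a fourth moment of $a_i^\dagger Ya_i$ for a general error matrix $Y$, obtained by sorting $(4!)^2$ Weingarten terms into seven types of diagram. The other is a mean width, obtained from the noncommutative Khintchine and matrix Chernoff inequalities. The closest later work is that of Roth et al. [5], who treat Clifford measurements along similar lines, using a Weingarten-type formula for the Clifford group.

There has also been progress for complex projective designs. Gilles [6] showed that third moments can replace fourth moments, by using $|a^\dagger Ya|\le a^\dagger|Y|a$. Huang and Li [7] removed the logarithm for 4-designs by invoking covariance estimates for heavy-tailed vectors. These theorems do not cover the present setting, because vectorized unitaries do not form even a projective 2-design.

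We avoid both substantial estimates of [1]. The normalized error is a difference $P-Q$ of positive semidefinite matrices of trace at most one, and we handle $P$ and $Q$ separately.

- By convexity, the third moment of $a^\dagger Pa$ is largest when $P$ has rank one. A singular value decomposition then leaves only a weighted sum of diagonal entries of a Haar unitary.
- The function $\sqrt{a^\dagger Pa}$ is a Gaussian average of absolute values of linear forms in $a$. Uniformity in $P$ therefore comes down to the Euclidean length of a random sum of vectors. No operator norm has to be estimated.

Several ingredients have earlier sources. The use of third moments is as in [6], and exploiting positivity in PhaseLift goes back to [8], [9]. Passing to a bounded Lipschitz minorant is the idea behind the small-ball method [4]. Averaging over random phases and writing a Euclidean norm as a Gaussian average are classical devices. Depersin and Lecué [10] use a related Gaussian reduction from positive matrices to vectors in robust mean estimation.

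### D. Phase Retrieval Using Unitary 2-Designs

Let $G$ be a unitary 2-design. Following [1], call $U$ *non-spiky* with parameter $\beta$ if $|\operatorname{tr}(C^\dagger U)|^2\le\beta$ for every $C\in G$. For such signals, one adds to (I.1) the constraints
$$0\le\operatorname{vec}(C)^\dagger\,\Gamma\operatorname{vec}(C)\le\beta\qquad(C\in G).\tag{I.2}$$

**Theorem I.2.** *Fix $\beta,\delta>0$ and set $\nu=\beta/\delta$. Let $C_1,\dots,C_m$ be independent samples from $G$, with*
$$m\ge400\,\nu^4d^2 .$$
*With probability at least $1-\exp(-m/(128\nu^4))$, the following holds for all non-spiky unitaries $U$ and all admissible noise simultaneously. Every solution of (I.1) with the added constraints (I.2) obeys*
$$\|\Gamma_{\rm opt}-uu^\dagger\|_F\le\max\Bigl\{\delta d,\ \frac{16\nu^2\eta}{\sqrt m}\Bigr\}.$$

This contains [1, Theorem I.3], again with $c_5=2$. Indeed, $\|uu^\dagger\|_F=d$, and the hypothesis $m\ge(8c_0\nu^2)^2d^2\ln d$ made there implies ours.

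### E. Application to Quantum Process Tomography

The multiqubit Clifford group is a unitary 3-design [11], [12]. By Theorem I.1, overlaps with $O(d^2)$ random Clifford operations therefore determine every unitary gate stably. This is the scaling seen in the simulations of [1]. The guarantee in [5] uses $O(d^2\log d)$ overlaps, although it also covers channels that are only approximately unitary.

### F. Outlook

Our constants were chosen to reproduce the probability bounds of [1], and they are far from the numerically observed threshold $m\approx4.8d^2$. It would be interesting to narrow this gap, and to find the right dependence on the Kraus rank when the measurements come from a 3-design.

## II. Outline of the Paper

Section III proves the uniform bound on which both theorems rest. Section IV computes a second moment and proves Theorem I.2. Section V bounds a third moment and proves Theorem I.1. The appendix, which is not needed for either theorem, derives the companion result of [1] on spherical 2-designs.

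### A. Notation

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and
$$\mathcal P=\{P\succeq0:\operatorname{tr}P\le1\}.$$
The letters $C$ and $a$ denote generic copies of $C_i$ and $a_i$.

In both theorems $uu^\dagger$ is feasible, since it has trace $d$ and both of its partial traces equal $I$. Hence
$$\operatorname{tr}\Gamma_{\rm opt}\le d,\qquad \frac1m\|\mathcal A(\Gamma_{\rm opt}-uu^\dagger)\|_1\le\frac{2\eta}{\sqrt m},\tag{II.1}$$
where the second bound uses the triangle and Cauchy–Schwarz inequalities.

### B. Rademacher averages

Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, independent of the i.i.d. vectors $a_i$. For a class $\mathcal F$ of real functions, define
$$W(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(a_i).$$
We use two textbook facts, which also underlie the small-ball theorem quoted in the earlier proofs.

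**Contraction** [13, Lemma 5.7]. If $h:\mathbb R\to\mathbb R$ is $\ell$-Lipschitz, then $W(h\circ\mathcal F)\le\ell\,W(\mathcal F)$.

**Uniform deviation** [13, Theorem 3.3]. If the functions in $\mathcal F$ take values in $[0,K]$ and $\tau>0$, then with probability at least $1-e^{-2m\tau^2}$,
$$\frac1m\sum_{i=1}^mf(a_i)\ge\mathbb Ef(a)-2W(\mathcal F)-K\tau\qquad\text{for all }f\in\mathcal F.\tag{II.2}$$

## III. A Uniform Bound for Positive Matrices

Given a truncation level $R>0$ and $P,Q\in\mathcal P$, put
$$\varphi_{P,Q}(a)=\bigl|\min(a^\dagger Pa,R)-\min(a^\dagger Qa,R)\bigr| .$$
This function takes values in $[0,R]$ and is at most $|a^\dagger(P-Q)a|$.

**Proposition III.1.** *Let $a_1,\dots,a_m$ be i.i.d. complex random vectors with $\|a_i\|_2\le L$, and let $R,\tau>0$. With probability at least $1-e^{-2m\tau^2}$, all $P,Q\in\mathcal P$ satisfy*
$$\frac1m\|\mathcal A(P-Q)\|_1\ge\mathbb E\varphi_{P,Q}-15L\sqrt{R/m}-R\tau .$$

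*Proof.* Start with the class $\mathcal F_0=\{a\mapsto|\operatorname{Re}v^\dagger a|:\|v\|_2\le1\}$. Contraction removes the absolute value, so
$$W(\mathcal F_0)\le\mathbb E\Bigl\|\frac1m\sum_i\sigma_ia_i\Bigr\|_2\le\frac L{\sqrt m}.$$

Next let $\mathcal F_1=\{a\mapsto\sqrt{a^\dagger Pa}:P\in\mathcal P\}$. Given $P$, set $g=P^{1/2}(g'+\mathrm ig'')$, where $g',g''$ are independent standard real Gaussian vectors. For fixed $a$, the variable $\operatorname{Re}g^\dagger a$ is centered Gaussian with variance $a^\dagger Pa$. Also $\mathbb E\|g\|_2\le\sqrt{2\operatorname{tr}P}\le\sqrt2$. For fixed $\sigma_i$ and $a_i$, homogeneity in $g$ gives
$$
\sum_i\sigma_i\sqrt{a_i^\dagger Pa_i}
=\sqrt{\frac\pi2}\;\mathbb E_g\sum_i\sigma_i|\operatorname{Re}g^\dagger a_i|
\le\sqrt\pi\sup_{\|v\|_2\le1}\sum_i\sigma_i|\operatorname{Re}v^\dagger a_i| .
$$
(The supremum is nonnegative because $v=0$ is allowed.) The right side does not depend on $P$, so $W(\mathcal F_1)\le L\sqrt{\pi/m}$.

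The functions $\varphi_{P,Q}$ are built from $\mathcal F_1$ by applying the $2\sqrt R$-Lipschitz map $x\mapsto\min(x^2,R)$, taking differences, and taking absolute values. Taking differences doubles $W$, by symmetry of the signs. Contraction therefore gives
$$W(\{\varphi_{P,Q}\})\le4L\sqrt{\pi R/m}.$$
Now apply (II.2) with $K=R$, and note that $8\sqrt\pi<15$. $\square$

For unitary measurements $\|a\|_2=d$, so we take $L=d$ in the next two sections.

## IV. Phase Retrieval Using Unitary 2-Designs

### A. Lower-bounding the second moment

The next bound is known [1], [5], [14]. We include a direct proof.

**Proposition IV.1.** *Let $C$ be drawn from a unitary 2-design. If $Y$ is Hermitian and both of its partial traces are multiples of $I$, then $\mathbb E(a^\dagger Ya)^2\ge\|Y\|_F^2$.*

*Proof.* We may take $C$ to be Haar distributed. Choose an orthonormal basis $B_0=I/\sqrt d,B_1,\dots,B_{d^2-1}$ of the Hermitian $d\times d$ matrices, and expand $Y=\sum_{j,k}y_{jk}B_j\otimes B_k^T$ with real coefficients. The hypothesis says that $y_{j0}=y_{0j}=0$ for $j\ge1$. Since $(A\otimes B^T)\operatorname{vec}(C)=\operatorname{vec}(ACB)$,
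$$a^\dagger Ya=d\,y_{00}+d\sum_{j,k\ge1}y_{jk}\operatorname{tr}(B_jCB_kC^\dagger).$$
The traces in this sum are the matrix coefficients of the conjugation action of $U(d)$ on traceless complex matrices. This representation is irreducible and nontrivial, of dimension $d^2-1$. By Schur orthogonality, its coefficients have mean zero, are pairwise orthogonal, and have mean square $1/(d^2-1)$. Thus
$$\mathbb E(a^\dagger Ya)^2=d^2y_{00}^2+\frac{d^2}{d^2-1}\sum_{j,k\ge1}y_{jk}^2\ge\|Y\|_F^2.\qquad\square$$

### B. Final result

We prove Theorem I.2. Since $\mathbb E|\operatorname{tr}(C^\dagger U)|^2=1$, non-spiky unitaries exist only if $\beta\ge1$, which we now assume. Work on the event of Proposition III.1 with $R=\beta$ and $\tau=1/(16\nu^2)$. This event has the required probability and does not depend on $U$ or the noise.

Put $P=\Gamma_{\rm opt}/d$ and $Q=uu^\dagger/d$. Both lie in $\mathcal P$ by (II.1). Let $\Delta=\|P-Q\|_F$. If $\Delta\le\delta$ we are done, so suppose that $\Delta>\delta$.

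By (I.2) and non-spikiness, $a^\dagger Pa$ and $a^\dagger Qa$ lie in $[0,\beta]$. The truncation thus has no effect, and $\varphi_{P,Q}=|a^\dagger(P-Q)a|\le\beta$. Proposition IV.1 gives
$$\Delta^2\le\beta\,\mathbb E\varphi_{P,Q}\le\beta^2 .$$
In particular, $\nu>1$. Using $m\ge400\nu^4d^2$, then $\sqrt\beta\le\beta$ and $\beta/\nu^2=\delta^2/\beta$, we obtain
$$
\frac1m\|\mathcal A(P-Q)\|_1
\ge\frac{\Delta^2}\beta-\frac{3\sqrt\beta}{4\nu^2}-\frac\beta{16\nu^2}
\ge\frac{\Delta^2}\beta-\frac{13\delta^2}{16\beta}
\ge\frac\Delta{8\nu}.
$$
Multiplying by $d$ and applying (II.1) yields
$$\|\Gamma_{\rm opt}-uu^\dagger\|_F=d\Delta\le\frac{16\nu\eta}{\sqrt m}\le\frac{16\nu^2\eta}{\sqrt m}.\qquad\square$$

## V. Phase Retrieval Using Unitary 3- and 4-Designs

### A. Upper-bounding the third moment

**Proposition V.1.** *If $C$ is drawn from a unitary 3-design, then $\mathbb E(a^\dagger Pa)^3\le36$ for every $P\in\mathcal P$.*

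*Proof.* We may take $C$ to be Haar distributed. By convexity, it suffices to treat $P=\operatorname{vec}(V)\operatorname{vec}(V)^\dagger$ with $\|V\|_F=1$. By the singular value decomposition and Haar invariance, we may take $V=\operatorname{diag}(s_1,\dots,s_d)$ with $s_j\ge0$ and $\sum_js_j^2=1$. Then
$$a^\dagger Pa=d\,\Bigl|\sum_jz_j\Bigr|^2,\qquad z_j=s_jC_{jj}.$$

Multiplying the rows of $C$ by arbitrary phases preserves its distribution. Hence $\mathbb E\,z_{j_1}z_{j_2}z_{j_3}\overline{z_{k_1}z_{k_2}z_{k_3}}$ vanishes unless $(k_1,k_2,k_3)$ is one of the at most six rearrangements of $(j_1,j_2,j_3)$. Together with Jensen's inequality, this gives
$$\mathbb E\Bigl|\sum_jz_j\Bigr|^6\le6\,\mathbb E\Bigl(\sum_js_j^2|C_{jj}|^2\Bigr)^3\le6\sum_js_j^2\,\mathbb E|C_{jj}|^6 .$$
Finally, $C_{jj}$ is a coordinate of a uniform unit vector in $\mathbb C^d$, so
$$\mathbb E|C_{jj}|^6=\frac6{d(d+1)(d+2)}\le\frac6{d^3}.\qquad\square$$

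### B. Final result

We prove Theorem I.1. Work on the event of Proposition III.1 with $R=48$ and $\tau=96^{-2}$. This event has the required probability and does not depend on $U$ or the noise.

Let $Y=\Gamma_{\rm opt}-uu^\dagger$, and assume $Y\ne0$. Split $Y/\|Y\|_F=P-Q$ into its positive and negative parts. The quadratic form of $Y$ is nonnegative on the hyperplane $u^\perp$, so $Q$ has rank at most one. Since $\operatorname{tr}Y\le0$ by (II.1),
$$\operatorname{tr}P\le\operatorname{tr}Q=\|Q\|_F\le1 .$$
Thus $P,Q\in\mathcal P$.

Write $p=a^\dagger Pa$, $q=a^\dagger Qa$ and $\varphi=\varphi_{P,Q}(a)$. We claim that
$$(p-q)^2\le48\varphi+\frac{p^3+q^3}{120}.\tag{V.1}$$
By symmetry, assume $p\ge q$. If $p\le48$, then $(p-q)^2=\varphi^2\le48\varphi$. If $p>48$, then $p-q\le\varphi+(p-48)$. Squaring and using $\varphi\le48$ gives
$$(p-q)^2\le48\varphi+p^2-48^2.$$
The maximum of $p^2-p^3/120$ on $p\ge0$ is $80^2/3<48^2$, so (V.1) follows.

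Take expectations in (V.1). Proposition IV.1 applies to $P-Q$, and Proposition V.1 applies to each of $P$ and $Q$. They give $1\le48\,\mathbb E\varphi+72/120$, that is, $\mathbb E\varphi\ge1/120$. Since $m\ge5\cdot10^9d^2>48\cdot9600^2d^2$, Proposition III.1 yields
$$
\frac{\|\mathcal A(Y)\|_1}{m\,\|Y\|_F}
\ge\frac1{120}-15d\sqrt{\frac{48}m}-\frac{48}{96^2}
\ge\frac1{120}-\frac1{640}-\frac1{192}
=\frac1{640}.
$$
By (II.1), $\|Y\|_F\le1280\,\eta/\sqrt m$. $\square$

## Appendix: Low-Rank Matrix Recovery Using Spherical 2-Designs

Here $a=(d(d+1))^{1/4}w$, where the unit vector $w\in\mathbb C^d$ is drawn from a spherical (complex projective) 2-design. For Hermitian $Z$, the design property gives
$$\mathbb E\,a^\dagger Za=\sqrt{1+1/d}\,\operatorname{tr}Z,\qquad\mathbb E(a^\dagger Za)^2=(\operatorname{tr}Z)^2+\|Z\|_F^2.\tag{A.1}$$
Call $Z$ non-spiky if $|a^\dagger Za|\le\beta\sqrt{1+1/d}$ throughout the design. Given $y=\mathcal A(X)+\varepsilon$ with $\|\varepsilon\|_2\le\eta$, let $X_{\rm opt}$ minimize $\|Z\|_*$ over non-spiky Hermitian $Z$ with $\|\mathcal A(Z)-y\|_2\le\eta$.

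**Theorem A.1.** *Fix $\beta,\delta>0$ and $1\le r\le d$, and put $\mu=(2\beta/\delta)\sqrt{1+1/d}$. If $m\ge12000\,\mu^4rd$, then with probability at least $1-\exp(-m/(128\mu^4))$, every non-spiky Hermitian $X$ of rank at most $r$ satisfies*
$$\|X_{\rm opt}-X\|_F\le\max\{\delta,\ 8\mu^2\eta/\sqrt m\}.$$

This contains [1, Theorem III.2], whose hypothesis implies $m\ge104^2\mu^4rd\ln4$.

*Proof.* Let $Y=X_{\rm opt}-X$, and suppose $\|Y\|_F>\delta$. Mirsky's inequality [15] states that $\|X+Y\|_*\ge\sum_j|s_j(X)-s_j(Y)|$, with singular values in decreasing order. As $\|X+Y\|_*\le\|X\|_*$, it gives $\sum_{j>r}s_j(Y)\le\sum_{j\le r}s_j(Y)$. Hence $\|Y\|_*\le\kappa\|Y\|_F$ with $\kappa=2\sqrt r$.

The positive and negative parts $P,Q$ of $Y/(\kappa\|Y\|_F)$ therefore lie in $\mathcal P$. Define $p,q,\varphi$ as in Section V, now with $R=2\mu$. Non-spikiness gives $|p-q|\le\mu/\kappa$. By (A.1), it follows that $\mu\ge1$ and
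$$\mathbb E|p-q|\ge\frac1{\kappa\mu},\qquad\mathbb Ep,\ \mathbb Eq\le\frac54\le R-\frac\mu\kappa,\qquad\operatorname{Var}p+\operatorname{Var}q\le\frac1{\kappa^2}.$$
Apply $(x-b)_+\le x^2/(4b)$ with $b=\mu/\kappa$ to the centered versions of $p$ and $q$. This yields
$$\mathbb E\varphi\ge\mathbb E|p-q|-\mathbb E(p-R)_+-\mathbb E(q-R)_+\ge\frac3{4\kappa\mu}.$$

In the last step of the proof of Proposition III.1, restrict to the pairs with $\varphi_{P,Q}\le\mu/\kappa$ throughout the design. Then (II.2) applies with $K=\mu/\kappa$. Taking $L^2=5d/4$ and $\tau=1/(16\mu^2)$, we get, on a single event of the stated probability,
$$
\frac{\|\mathcal A(Y)\|_1}{m\kappa\|Y\|_F}
\ge\frac3{4\kappa\mu}-15\sqrt{\frac{5\mu d}{2m}}-\frac1{16\kappa\mu}
\ge\frac{12-7-1}{16\kappa\mu}=\frac1{4\kappa\mu}.
$$
Since $\|\mathcal A(Y)\|_1\le2\eta\sqrt m$ and $\mu\ge1$, the theorem follows. $\square$

## References

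[1] S. Kimmel and Y.-K. Liu, "Phase retrieval using unitary 2-designs," *Proc. SampTA*, 2017. arXiv:1510.08887.

[2] E. J. Candès, T. Strohmer and V. Voroninski, "PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming," *Comm. Pure Appl. Math.* 66, 2013.

[3] R. Kueng, H. Rauhut and U. Terstiege, "Low rank matrix recovery from rank one measurements," *Appl. Comput. Harmon. Anal.* 42, 2017.

[4] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.* 2015(23), 2015.

[5] I. Roth, R. Kueng, S. Kimmel, Y.-K. Liu, D. Gross, J. Eisert and M. Kliesch, "Recovering quantum gates from few average gate fidelities," *Phys. Rev. Lett.* 121, 170502, 2018. arXiv:1803.00572.

[6] T. Gilles, "Stable low-rank matrix recovery from 3-designs," arXiv:2512.11642, 2025.

[7] G. Huang and S. Li, "Low-rank matrix recovery via heavy-tailed quadratic sampling," arXiv:2607.08671, 2026.

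[8] E. J. Candès and X. Li, "Solving quadratic equations via PhaseLift when there are about as many equations as unknowns," *Found. Comput. Math.* 14, 2014.

[9] L. Demanet and P. Hand, "Stable optimizationless recovery from phaseless linear measurements," *J. Fourier Anal. Appl.* 20, 2014.

[10] J. Depersin and G. Lecué, "Robust sub-Gaussian estimation of a mean vector in nearly linear time," *Ann. Statist.* 50, 2022.

[11] Z. Webb, "The Clifford group forms a unitary 3-design," arXiv:1510.02769, 2015.

[12] H. Zhu, "Multiqubit Clifford groups are unitary 3-designs," *Phys. Rev. A* 96, 062336, 2017.

[13] M. Mohri, A. Rostamizadeh and A. Talwalkar, *Foundations of Machine Learning*, 2nd ed., MIT Press, 2018.

[14] A. J. Scott, "Optimizing quantum process tomography with unitary 2-designs," *J. Phys. A* 41, 055308, 2008.

[15] L. Mirsky, "Symmetric gauge functions and unitarily invariant norms," *Quart. J. Math.* 11, 1960.
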